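# The Capacity of Streaming Gradient Coding with Independent Partial Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial straggler finishes only some of its work and reports only some of what it finishes. We determine how much of this work an exact gradient code can use. Each of $N$ workers computes whole sample gradients in a prescribed order while emitting coded symbols, and the master receives independent random prefixes of these streams. We give an explicit formula for the largest number of samples whose gradient sum can be recovered with a target probability. The formula is a sum of one Chernoff quantity per worker and per position in its order. It is asymptotically exact when $N$ and the gradient dimension grow, each worker stores an $N^{-1+o(1)}$ fraction of the data, and positions that need only bounded replication are negligible. Linear codes without feedback attain it. The converse covers continuous nonlinear encoders that know the straggler pattern in advance.

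We then consider i.i.d. bounded speeds that govern both computation and transmission. Let $D$ be the time to send one gradient divided by the time to process $1/N$ of the data. For $D\to\infty$ with $D\le N$, we obtain the optimal deadline to first order and, under a moment condition, the optimal expected runtime. For shifted-exponential stragglers with $D=o(\ln^2N)$, this runtime is smaller than that of block coordinate gradient coding by an unbounded factor, even if the latter communicates for free.

## I. Introduction

Large models are trained by spreading the samples over many workers and adding their gradients at a master. Slow workers, called stragglers, delay every iteration. A *full* straggler contributes nothing, whereas a *partial* straggler completes an initial part of its assignment. Using that part costs communication, because the worker must report intermediate results without knowing which ones the master will need.

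Gradient coding [2] protects against full stragglers by replicating samples and sending linear combinations of their gradients. For a fixed number of full stragglers, the tradeoff between replication and communication is known exactly [3], [4]. It can also be attained adaptively [5] or by coding within groups [6]. The load needed against random full stragglers is studied in [7]. In all these schemes a worker transmits after finishing its computation.

For partial stragglers, the schemes of [8], [9] send several full-length messages per worker. The protocol of [10] shortens the messages by telling every worker how far all the others have progressed. Recent alternatives use stale gradients [11] or approximate recovery [12]. Our starting point is the block coordinate gradient coding (BCGC) of Wang, Cui, Li, Zou and Xiong [1]. There each worker streams single coded numbers as it computes, without feedback, and redundancy increases along the stream. The optimization in [1] is over one family of codes. It ignores transmission time and assumes that the $L$ coordinates of a gradient can be computed separately at proportional cost, which backpropagation does not provide.

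This leaves open what the streaming protocol itself can achieve. We answer this question for workers that compute whole gradients, with every transmitted symbol counted. The contributions are as follows.

- We prove non-asymptotic achievability and converse bounds for arbitrary independent workers (Theorem 1). They match to first order when storage is sparse and almost all positions need growing replication (Corollary 1). In that regime, each position needs only the replication it would need if the links carried nothing else, and telling the encoders the straggler pattern gives no first-order gain.
- For i.i.d. bounded speeds acting on both computation and transmission, with $D\to\infty$ and $D\le N$, we find the asymptotically optimal deadline. If all moments of the cycle time are finite, we also find the optimal expected runtime (Theorem 2). The behavior changes at $D\asymp\ln^2N$ (Corollary 2).
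- For a fixed straggler profile assigned adversarially to the workers, we give an exact condition for decodability at every $N$ (Theorem 3). It extends the tradeoff of [3], [4] to partial stragglers.

The main difficulty is that the cut-set condition does not suffice for computing sums [13], even in our model (Remark 2). We show that the patterns on which a well-designed code misses it can be made sufficiently rare.

Several ingredients are borrowed. Local codes joined by global parities come from partial-MDS codes [14]. We choose dimensions by the effective capacity of Wu and Negi [15]. Generic matrices with prescribed zeros go back to Edmonds [16] and are used for gradient coding in [5]. The converse uses exponential tilting and Finner's inequality [17]. The new step is a doubly nested code in which samples with different redundancies share the same symbols. It rests on a monotonicity property of random prefixes (Lemma 3).

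***Notation.*** We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. The relation $a\sim b$ means $a/b\to1$.

## II. System Setting

There are $M$ samples with gradients $\mathbf g_x\in\mathbb R^L$, $x\in[M]$, and the master wants $\sum_x\mathbf g_x$. Worker $n\in[N]$ processes a list with $K$ positions. Each position is empty or holds a sample, and no sample appears twice in one list. Let $k_n(x)$ be the position of $x$ in list $n$, if it appears there.

Worker $n$ emits $Y_n$ real symbols in order. Its timing is described by given integers
$$0\le z_n(1)\le\dots\le z_n(K)\le Y_n .$$
Symbol $y$ may depend on the gradient in position $k$ only if $y>z_n(k)$. By the deadline, the master has received the first $C_n\in\{0,\dots,Y_n\}$ symbols. The variables $C_1,\dots,C_N$ are independent, with known and otherwise arbitrary laws. The number of received symbols of worker $n$ that may depend on position $k$ is
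$$B_n(k)=(C_n-z_n(k))_+ .$$

A *code* consists of the lists and of encoding maps that are continuous in the gradients. It *succeeds* at a realization if the received symbols determine $\sum_x\mathbf g_x$ for all values of the gradients. In a code *with feedback*, the encoding maps may depend on the entire realization of the stragglers. The lists are always fixed in advance. As in [1], encoding and decoding take no time.

**Remark 1 (Scope of the Model).** The law of $C_n$ can describe a random speed, a late start, a crash, a fluctuating link, or a combination of these. Taking $z_n\equiv0$ and $C_n\in\{0,Y_n\}$ gives full stragglers. Our codes are also admissible in the cost model of [1]. Our converse concerns workers that compute whole gradients.

## III. Streaming Gradient Coding

We begin with the standard necessary condition.

**Lemma 1 (Cut-set Condition).** If a code, with or without feedback, succeeds at a realization, then
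$$\sum_{n\text{ holds }x}B_n(k_n(x))\ge L\qquad\text{for all }x\in[M].\tag{1}$$

*Proof:* Set all gradients except $\mathbf g_x$ to zero. The symbols counted in (1) then form a continuous injective function of $\mathbf g_x\in\mathbb R^L$. By the Borsuk–Ulam theorem, there are at least $L$ of them. ∎

**Remark 2 (Insufficiency of the Cut-set Condition).** Let four workers hold the samples $\{1\}$, $\{2,3\}$, $\{1,3\}$ and $\{2\}$, and let each send $L$ symbols after computing. Any two consecutive workers satisfy (1). In a linear code without feedback, the first pair forces worker 2 to send an invertible image of $\mathbf g_2+\mathbf g_3$. The last pair forces worker 3 to send an invertible image of $\mathbf g_1+\mathbf g_3$. The middle pair then fails. The same obstruction is familiar from secret sharing [18].

We describe our codes by bipartite graphs. One side consists of *variables*. The other consists of the symbols $(n,y)$ and of *checks*. A check acts as an extra symbol whose value is forced to be zero, so the master always knows it.

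**Lemma 2 (Codes from Graphs).** Suppose that each sample $x$ has a set $\mathcal V_x$ of variables such that

1. every symbol adjacent to $\mathcal V_x$ may depend on $\mathbf g_x$, and
2. $|\mathcal V_x|$ is at least $L$ plus the number of checks adjacent to $\mathcal V_x$.

Then one linear code without feedback succeeds at every realization at which the variables can be matched to distinct adjacent checks or received symbols.

*Proof:* See Appendix A. ∎

Adding checks makes the matching easier, but it takes dimensions from every sample whose variables touch them. To balance these effects, define for $\theta>0$
$$\psi_n(y,\theta)=-\ln\mathbb E\,e^{-\theta(C_n-y)_+},\qquad \rho_n(y,\theta)=\frac{\psi_n(y,\theta)}{\theta}.$$
Thus $\rho_n(y,\theta)$ is the effective capacity of the part of stream $n$ after symbol $y$.

**Lemma 3 (Effective Capacity of a Random Prefix).** Let $y\le y'$.

1. $\psi_n(y,\theta)$ is nondecreasing in $\theta$, and $\rho_n(y,\theta)$ is nonincreasing in $\theta$.
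2. $\rho_n(y,\theta)-\rho_n(y',\theta)$ is nonnegative and nonincreasing in $\theta$.
3. $\mathbb E\exp\big(\theta\,[\rho_n(y,\theta)-\rho_n(y',\theta)-(\min\{C_n,y'\}-y)_+]\big)\le1$.

*Proof:* See Appendix B. ∎

## IV. Capacity at a Given Completion Probability

This section formulates the capacity problem, bounds its value for finite systems, and identifies when the bounds meet.

### A. Problem Formulation

**Problem 1 (Capacity).** Given $p\in(0,1/2]$, find the largest $M$ for which some code succeeds with probability at least $1-p$. Denote this value by $M_{\rm lin}(p)$ for linear codes without feedback, and by $M_{\rm fb}(p)$ for all codes with feedback.

For $\Lambda>0$, define
$$r_n(k)=\sup_{\theta>0}\frac{-\ln\mathbb E\,e^{-\theta B_n(k)}}{\theta L+\Lambda},\qquad S=\sum_{n=1}^N\sum_{k=1}^K\min\{1,r_n(k)\}.\tag{2}$$
Let $H_\eta$ be the number of pairs $(n,k)$ with $r_n(k)>\eta$.

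To interpret (2), take $m>1/r_n(k)$ independent copies of $B_n(k)$. By the Chernoff bound, their sum is below $L$ with probability at most $e^{-\Lambda}$. So $1/r_n(k)$ is the replication that a sample in position $k$ would need if it had the links to itself. It is nondecreasing in $k$, like the optimal redundancy in [1, Lemma 1].

### B. Achievability and Converse

**Theorem 1 (Bounds for Finite Systems).** For each $\delta\in(0,1/4)$ there is a constant $A$, depending only on $\delta$, such that the following holds whenever $N\ge2$ and $L,\Lambda\ge A$. Put $H=H_{1/A}$.

(a) If $M\le(1-\delta)S-H-AK\ln N$, then some linear code without feedback fails with probability at most $Ne^{-\Lambda}$.

(b) If $(1-3\delta)M\ge S+H$, then for every choice of lists, condition (1) fails with probability at least
$$1-\exp\Big(-\frac{\delta^2M}{2K}\,e^{-(1-\delta)\Lambda}\Big).\tag{3}$$
Every code, with or without feedback, therefore fails with at least this probability.

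*Proof:* See Appendices C and D. ∎

The code in part (a) divides the workers into small cells. A sample whose best parameter in (2) is $\theta$ uses about $\rho_n(z_n(k),\theta)$ variables for each worker that holds it. A cell may deliver fewer symbols than this, and its deficit is covered by about $\Lambda/\theta$ checks shared with nearby cells. The sample thus needs $L+\Lambda/\theta$ variables, which explains the ratio in (2). Samples differ in both $k$ and $\theta$. Part 2 of Lemma 3 lets their sets of variables be nested in both parameters at once.

### C. Capacity Formula

**Corollary 1 (Solution of Problem 1).** Consider a sequence of systems with $N,L\to\infty$, and let $\Lambda=\ln(N/p)$. The laws of the $C_n$ and the target $p$ may vary along the sequence. Assume that

1. $K\le N^{-1+o(1)}S$, and
2. $H_\eta=o(S)$ for every fixed $\eta>0$.

Then
$$M_{\rm lin}(p)\sim M_{\rm fb}(p)\sim S .$$

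*Proof:* Fix $\delta$. Theorem 1(a) gives $M_{\rm lin}(p)\ge(1-\delta-o(1))S$. If $(1-3\delta)M\ge S+H$, then (3) is at least $1-\exp(-pN^{\delta-o(1)})$, which exceeds $p$ for large $N$. Now let $\delta\to0$. ∎

The capacity is therefore additive over workers, however different they are. Condition 1 says that each worker stores an $N^{-1+o(1)}$ fraction of the data. Condition 2 cannot be dropped. For example, let $K=1$ and $z_n(1)=0$, and let $C_n$ equal $0$ with probability $e^{-\Lambda}$ and $L$ otherwise. Then $S\le N/2$, but uncoded transmission handles $N$ samples.

## V. Overall Runtime Minimization

This section applies Theorem 1 to the i.i.d. cycle times of [1], with transmission time included.

### A. Problem Formulation

Let the cycle times $T_n$ be i.i.d. copies of $T\in[t_0,\infty]$, where $t_0>0$ and $\Pr[T<\infty]>0$. The law of $T$ is fixed. Write $V_n=1/T_n$ and $V=1/T$.

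Worker $n$ computes $M/N$ gradients in time $T_n$. Concurrently, it transmits in consecutive slots at the rate of $L$ symbols per time $DT_n$. A symbol is formed at the start of its slot and arrives at the end. At time $t$ we therefore have
$$z_n(k)=\Big\lceil\frac{kNL}{MD}\Big\rceil,\qquad C_n=\Big\lfloor\frac{tV_nL}{D}\Big\rfloor .\tag{4}$$
Lists and streams may have any length. The overall runtime $\tau$ is the first time at which the received symbols determine the gradient sum.

**Problem 2 (Runtime Minimization).** Find $t^*(p)$, the infimum of the deadlines $t$ for which some code has $\Pr[\tau>t]\le p$. Also find $\tau^*_{\rm avg}$, the infimum of $\mathbb E[\tau]$ over all codes.

### B. Optimal Runtime

Define
$$R_t(u)=\sup_{\lambda>0}\frac{-\ln\mathbb E\,e^{-\lambda(tV-u)_+}}{\lambda D+\Lambda},\qquad I(t)=\int_0^\infty R_t(u)\,du .$$
Let $t^\circ(\Lambda)$ be the solution of $I(t)=1$. Appendix E shows that it exists and is unique.

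**Theorem 2 (Solution of Problem 2).** Let $N\to\infty$ and $D\to\infty$, with $D\le\min\{N,L\}$ and $M\ge N$.

(a) If $p\in(0,1/2]$ and $\ln(1/p)\le N^{o(1)}$, then $t^*(p)\sim t^\circ(\ln(N/p))$.

(b) If all moments of $T$ are finite, then $\tau^*_{\rm avg}\sim t^\circ(\ln N)$.

Both statements hold for the class of linear codes without feedback and for the class of all codes with feedback.

*Proof:* See Appendix E. ∎

### C. Closed Forms and Comparison with BCGC

For a given law of $T$, a change of variables shows that $t^\circ(\Lambda)/\Lambda$ depends only on $D/\Lambda^2$. The two extremes can be evaluated.

**Corollary 2 (Closed-form Runtimes).** Assume the conditions of Theorem 2(b).

(a) If $D/\ln^2N\to\infty$, then $\tau^*_{\rm avg}\sim\sqrt{2D/\mathbb E[V^2]}$.

(b) If $D=o(\ln^2N)$ and $\Pr[T>t]=e^{-\mu(t-t_0)}$ for $t\ge t_0$, then
$$\tau^*_{\rm avg}\sim\frac{2\ln N}{\mu\,\ln\!\big((\ln^2N)/D\big)} .$$

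*Proof:* See Appendix F. ∎

To compare (b) with BCGC, let $t_n$ be the mean of the $n$-th smallest cycle time, for $n\in[N]$. Jensen's inequality and [1, Theorem 2] show that every BCGC scheme satisfies, in our time unit,
$$\mathbb E[\tau]\ge\Big(\sum_{n=1}^{N-1}\frac1{n(n+1)t_{N+1-n}}+\frac1{Nt_1}\Big)^{-1}=(1+o(1))\frac{\ln N}{\mu}.$$
Indeed, $t_{N+1-n}=t_0+\mu^{-1}\sum_{i=n}^N1/i\sim\mu^{-1}\ln N$ uniformly for $n\le\ln^2N$, and the remaining terms total $O(\ln^{-2}N)$.

This bound charges BCGC nothing for communication. The optimal code is nevertheless faster by a factor of at least $(\frac12-o(1))\ln((\ln^2N)/D)$. At $D=\ln N$, for instance, the factor is asymptotically $\frac12\ln\ln N$. Each worker then sends only $O(L/\ln\ln N)$ symbols, compared with $L$ in BCGC.

## VI. Worst-case Partial Stragglers

Lemma 2 also gives an exact result when the amounts of progress are known but their owners are not. Let $Y_n=Y$ for all $n$, and fix the lists and a profile $\mathbf c\in\{0,\dots,Y\}^N$. Let $s_y$ be the number of entries of $\mathbf c$ smaller than $y$. Let $m_y(x)$ be the number of workers whose $y$-th symbol may depend on $\mathbf g_x$.

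**Theorem 3 (Exact Worst-case Tradeoff).** A code with these lists that succeeds at every permutation of $\mathbf c$ exists if and only if
$$\sum_{y=1}^Y\big(m_y(x)-s_y\big)_+\ge L\qquad\text{for all }x\in[M].$$
The condition is necessary even with feedback, and it is sufficient for a linear code without feedback.

*Proof:* See Appendix G. ∎

With $s$ full stragglers, replication $m$ and $z_n\equiv0$, the condition becomes $Y(m-s)\ge L$, as in [3], [4].

## VII. Conclusion

Under the conditions of Corollary 1, the capacity of streaming gradient coding is the sum (2), and neither nonlinear encoding nor feedback to the encoders increases it to first order. For i.i.d. bounded speeds, with $D\to\infty$ and $D\le N$, this determines the optimal runtime with communication included. The codes use generic real matrices, and we make no claim about their numerical stability. Dependent workers and lists that change during an iteration are not covered by Theorems 1 and 2.

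## Appendix A: Proof of Lemma 2

Let $\mathbf G$ have one row per symbol and $\mathbf Z$ one row per check. Both have one column per variable. Put algebraically independent reals in the entries that correspond to edges, and zeros elsewhere.

Let $U_x$ be the space of vectors $\mathbf w$ supported on $\mathcal V_x$ with $\mathbf{Zw}=0$. By condition 2, $\dim U_x\ge L$. A generic matrix $\mathbf F$ with $L$ rows thus maps each of the finitely many spaces $U_x$ onto $\mathbb R^L$. Choose linear maps $\mathbf E_x:\mathbb R^L\to U_x$ such that $\mathbf{FE}_x$ is the identity, and put $\mathbf w=\sum_x\mathbf E_x\mathbf g_x$. The workers send the entries of $\mathbf{Gw}$, which condition 1 permits.

Suppose that a matching exists. The matched rows of $\mathbf G$ and $\mathbf Z$ form a square matrix. Its determinant is a nonzero integer polynomial in the entries, so it is nonzero. The master recovers $\mathbf w$ from the received symbols and the equations $\mathbf{Zw}=0$. It outputs $\mathbf{Fw}=\sum_x\mathbf g_x$. ∎

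## Appendix B: Proof of Lemma 3

Drop the index $n$. The function $\psi(y,\cdot)$ is nondecreasing and concave, and it vanishes at $0$. This gives part 1.

Regard $y$ as real. Then $\rho$ is continuous in $y$, and at non-integer $y$,
$$-\frac{\partial\rho}{\partial y}=\frac{f(\theta)}{\Pr[C\le y]+f(\theta)},\qquad f(\theta)=\mathbb E\big[e^{-\theta(C-y)}\mathbf 1\{C>y\}\big].$$
This is nonnegative and nonincreasing in $\theta$. Integrating from $y$ to $y'$ gives part 2.

The variables $X_1=(\min\{C,y'\}-y)_+$ and $X_2=(C-y')_+$ are nondecreasing functions of $C$, and their sum is $(C-y)_+$. Chebyshev's association inequality gives
$$\mathbb Ee^{-\theta X_1}\,\mathbb Ee^{-\theta X_2}\le\mathbb Ee^{-\theta(X_1+X_2)},$$
which is part 3. ∎

## Appendix C: Proof of Theorem 1(a)

Let $\varepsilon=1/h$, where $h\ge4$ is an integer to be chosen from $\delta$. In this proof a *constant* depends only on $h$. We take $\eta=1/A\le\varepsilon$ and choose $A$ last.

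**Step 1: Blocks and bands.** Put $a_j=\eta(1+\varepsilon)^{-j}$. For each $j\ge1$ with $a_j\ge1/N$, let *block* $j$ of worker $n$ consist of the positions $k$ with $a_j<r_n(k)\le a_{j-1}$. Since $r_n$ is nonincreasing, the blocks are consecutive intervals, possibly empty. Let $\ell_{n,j}$ be the length of the block, and give each of its positions *weight* $a_j$.

A position outside all blocks has $r_n(k)>\eta$ or $r_n(k)\le2/N$. The total weight is therefore at least $(S-H-2K)/(1+\varepsilon)$.

Choose a constant integer $b$ with $(1+\varepsilon)^{-b}\le\varepsilon$. Cut the indices $j$ into runs of length $b$ and delete every $h$-th run. One of the $h$ possible offsets deletes at most an $\varepsilon$ fraction of the weight, and we use that offset. The remaining indices form intervals, called *bands*, each with fewer than $hb$ indices. There are at most $\ln N/\ln(1+\varepsilon)$ bands. If $j'$ lies in a later band than $j$, then
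$$a_{j'-1}\le\varepsilon a_j.\tag{5}$$

Fix a band $\mathcal J$. For a nonempty block $j\in\mathcal J$ of worker $n$, let $y_{n,j}$ be the value of $z_n$ at its last position. Let $e_n$ be the value of $z_n$ at the first position that belongs to a later band, or $e_n=Y_n$ if there is none. This band will use only symbols $(n,y)$ with $y_{n,j}<y\le e_n$ for some such $j$. Different bands therefore use disjoint symbols.

**Step 2: Parameters.** Let $\Theta=\{i\varepsilon\Lambda/L:i\in[h^2]\}$. Each nonempty block has some $\theta_{n,j}\in\Theta$ with
$$\psi_n(y_{n,j},\theta_{n,j})\ge\frac{a_j(\theta_{n,j}L+\Lambda)}{1+\varepsilon}.$$
To see this, take $\theta$ whose ratio in (2) exceeds $a_j$ at the last position of the block. If $\theta\le\max\Theta$, round it up to $\Theta$. This does not decrease $\psi_n$, and it adds at most $\varepsilon\Lambda$ to $\theta L+\Lambda$. Otherwise use $\theta'=\max\Theta$. Then $\rho_n(y_{n,j},\theta')\ge\rho_n(y_{n,j},\theta)\ge a_jL$ and $\theta'L+\Lambda=(1+\varepsilon)\theta'L$.

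By (2) and (5), $\rho_n(e_n,\theta)\le\varepsilon a_j(L+\Lambda/\theta)$ for all $\theta>0$ and $j\in\mathcal J$. Hence, at $\theta=\theta_{n,j}$,
$$\rho_n(y_{n,j},\theta)-\rho_n(e_n,\theta)\ge(1-2\varepsilon)\,a_j\,(L+\Lambda/\theta).\tag{6}$$

**Step 3: Types, cells and clusters.** Let $a=\max_{j\in\mathcal J}a_j$, $\kappa=(1+\varepsilon)^{hb}$ and $\gamma=\varepsilon/(hb\kappa)$. Then $a_j\ge a/\kappa$ on $\mathcal J$. Put $\ell_n=\sum_{j\in\mathcal J}\ell_{n,j}$, and ignore workers with $\ell_n=0$.

Let $\omega_n$ be the largest power of two not exceeding $\max\{1,\gamma\ell_n\}$. Round each $\ell_{n,j}$ down to a multiple $\ell'_{n,j}$ of $\omega_n$. If $\omega_n=1$, nothing is lost. Otherwise the lost weight is at most $hb\gamma\ell_na=\varepsilon\ell_na/\kappa$, which is at most an $\varepsilon$ fraction of the worker's weight in the band.

The *type* of worker $n$ consists of $\omega_n$, the lengths $\ell'_{n,j}$, and the parameters $\theta_{n,j}$ of the blocks with $\ell'_{n,j}>0$. Since $\ell_n<2\omega_n/\gamma$, the number of types with a given value of $\omega_n$ is bounded by a constant. Define
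$$\nu=\lceil\varepsilon/a\rceil,\qquad q_j=\Big\lceil\frac{1+\varepsilon}{(1-2\varepsilon)a_j\nu}\Big\rceil .$$
Then $\varepsilon\le\nu a\le2\varepsilon$, and every $q_j$ is at most a constant integer $\bar q$.

Within each type, form *cells* of $\nu$ workers and *clusters* of $h\bar q$ cells. Fewer than $h\bar q\nu$ workers of the type are left over, each with weight at most $2a\omega_n/\gamma$. Their total weight is at most a constant times $\omega_n$. Summing over types, over the powers of two up to $K$, and over bands, the leftover weight is at most a constant times $K\ln N$.

**Step 4: Lists.** Consider a cluster, with common block lengths $\ell'_j$. For each $j$ with $\ell'_j>0$, form $\lfloor h\bar q/q_j\rfloor$ disjoint *groups* of $q_j$ cells. Give each group $\ell'_j$ new samples. Every worker of the group places these samples in its own block $j$.

Block $j$ of this cluster has weight $h\bar q\nu a_j\ell'_j$ and holds at least $(1-\varepsilon)h\bar q\ell'_j/q_j$ distinct samples. Moreover,
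$$q_j\nu a_j\le\frac{1+\varepsilon}{1-2\varepsilon}+2\varepsilon .$$
So each unit of retained weight yields at least $1-O(\varepsilon)$ samples, with an absolute implied constant. For $h$ large in terms of $\delta$, and then $A$ large, there are at least $(1-\delta)S-H-AK\ln N$ samples in total. Surplus samples can be assigned zero gradients and removed.

**Step 5: The graph.** In a cluster, number the blocks with $\ell'_j>0$ as $i=1,\dots,m$ in increasing order, where $m<hb$. Write $\theta_i$ and $y_{n,i}$ for their parameters and boundaries, and set $y_{n,m+1}=e_n$. For a cell $\Gamma$, put
$$d_{\Gamma,i}(\theta)=\sum_{n\in\Gamma}\big[\rho_n(y_{n,i},\theta)-\rho_n(y_{n,i+1},\theta)\big].$$
By part 2 of Lemma 3, this is nonnegative and nonincreasing in $\theta$.

Create a variable $(\Gamma,i,v)$ for each positive integer $v\le d_{\Gamma,i}(\min\Theta)$. Its *grade* is the largest $\theta\in\Theta$ with $v\le d_{\Gamma,i}(\theta)$. By monotonicity, exactly $\lfloor d_{\Gamma,i}(\theta)\rfloor$ of the variables with given $\Gamma$ and $i$ have grade at least $\theta$.

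Give the cluster its own ordered list of $\lfloor\Lambda/\min\Theta\rfloor$ checks. Join a variable $(\Gamma,i,v)$ of grade $\theta$ to

- the first $\lfloor\Lambda/\theta\rfloor$ checks of the cluster, and
- all symbols $(n,y)$ with $n\in\Gamma$ and $y_{n,i}<y\le e_n$.

For a sample $x$ in block $i$, let $\mathcal V_x$ consist of the variables $(\Gamma,i',v)$ with $\Gamma$ in its group, $i'\ge i$, and grade at least $\theta_i$. Every adjacent symbol has $y>y_{n,i}\ge z_n(k_n(x))$, so condition 1 of Lemma 2 holds.

At most $\Lambda/\theta_i$ checks are adjacent to $\mathcal V_x$. The sum of $d_{\Gamma,i'}(\theta_i)$ over $i'\ge i$ telescopes. By (6) and the choice of $q_j$,
$$|\mathcal V_x|\ge(1+\varepsilon)(L+\Lambda/\theta_i)-\bar qhb\ge L+\Lambda/\theta_i,$$
provided $A\ge\bar qh^2b$. Thus condition 2 holds as well.

**Step 6: Failure probability.** Different clusters use disjoint symbols and checks, so they can be matched separately. Suppose that some cluster has no matching. By Hall's theorem, it has a set $\mathcal X$ of variables with fewer than $|\mathcal X|$ neighbors among the checks and received symbols.

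Let $\theta$ be the least grade in $\mathcal X$. For each cell $\Gamma$ represented in $\mathcal X$, let $i(\Gamma)$ be the least block index that occurs. With sums over these cells,
$$|\mathcal X|\le\sum_\Gamma\sum_{n\in\Gamma}\big[\rho_n(y_{n,i(\Gamma)},\theta)-\rho_n(e_n,\theta)\big].$$
The neighbors of $\mathcal X$ include $\lfloor\Lambda/\theta\rfloor$ checks. They also include $(\min\{C_n,e_n\}-y_{n,i(\Gamma)})_+$ received symbols of each worker $n\in\Gamma$. Since $|\mathcal X|$ exceeds the number of neighbors by at least one,
$$\sum_\Gamma\sum_{n\in\Gamma}\Big[\rho_n(y_{n,i(\Gamma)},\theta)-\rho_n(e_n,\theta)-(\min\{C_n,e_n\}-y_{n,i(\Gamma)})_+\Big]>\frac\Lambda\theta .\tag{7}$$

Fix $\theta$, the cells, and the indices $i(\Gamma)$. By independence, part 3 of Lemma 3 and Markov's inequality, (7) has probability at most $e^{-\Lambda}$. The number of such choices is at most the constant $h^2(hb+1)^{h\bar q}$.

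A band has at most $N/\nu\le Na/\varepsilon$ clusters. Since $\sum_{j\ge1}a_j=\eta/\varepsilon$, there are at most $N\eta/\varepsilon^2$ clusters in all. By Lemma 2, the code fails with probability at most a constant times $\eta Ne^{-\Lambda}$. None of the constants depends on $\eta$, so taking $A=1/\eta$ large completes the proof. ∎

## Appendix D: Proof of Theorem 1(b)

We first bound the probability that one sample violates (1).

**Lemma 4 (Lower Tail).** Let $B_i$ be finitely many independent, bounded, nonnegative random variables. Suppose that
$$\psi_i(\theta):=-\ln\mathbb Ee^{-\theta B_i}\le r_i(\theta L+\Lambda)\qquad\text{for all }\theta\ge0 .$$
If $\max_ir_i\le\delta^5/16$, $\sum_ir_i\le1-2\delta$ and $\Lambda\ge16/\delta^4$, then
$$\Pr\Big[\sum_iB_i<L\Big]\ge\frac\delta2\,e^{-(1-\delta)\Lambda}.$$

*Proof:* Variables with $r_i=0$ vanish almost surely and can be omitted. The function
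$$f_i(\theta)=\psi_i(\theta)-(1+\delta)r_i\theta L$$
satisfies $f_i(0)=0$ and $f_i(\theta)\le r_i(\Lambda-\delta\theta L)$. It thus attains its maximum on $[0,\infty)$ at some $\theta_i\le\Lambda/(\delta L)$. Put $\phi_i=\psi_i(\theta_i)$, so that $\phi_i\le2r_i\Lambda/\delta$.

Let $Q$ be the product law with density $e^\Delta$ relative to the original law, where $\Delta=\sum_i(\phi_i-\theta_iB_i)$. Then
$$\mathbb E_QB_i=\psi_i'(\theta_i)\le(1+\delta)r_iL,$$
with equality if $\theta_i>0$. Markov's inequality gives $Q[\sum_iB_i<L]\ge\delta$. Also,
$$\mathbb E_Q\Delta=\sum_if_i(\theta_i)\le(1-2\delta)\Lambda .$$

The function $s\mapsto\ln^2s+2\ln s$ is concave on $[1,\infty)$, and $\mathbb E_Qe^{\theta_iB_i}=e^{\phi_i}$. Jensen's inequality gives $\mathbb E_Q(\theta_iB_i)^2\le\phi_i^2+2\phi_i$. Hence
$$\operatorname{Var}_Q\Delta\le\frac{4\Lambda^2}{\delta^2}\max_ir_i+\frac{4\Lambda}{\delta}\le\frac{\delta^3\Lambda^2}{2}.$$
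By Chebyshev's inequality, $Q[\Delta>(1-\delta)\Lambda]\le\delta/2$. The event that $\sum_iB_i<L$ and $\Delta\le(1-\delta)\Lambda$ therefore has $Q$-probability at least $\delta/2$. Changing the measure back proves the lemma. ∎

Take $A\ge16/\delta^5$. Call a sample $x$ *weak* if all its positions have $r_n(k_n(x))\le1/A$ and $\sum_nr_n(k_n(x))\le1-2\delta$. At most $H$ samples violate the first requirement. Among the others, at most $S/(1-2\delta)$ violate the second. The number of weak samples is thus at least
$$M-\frac{S+H}{1-2\delta}\ge\delta M .$$

We use the following form of Finner's inequality [17]. Suppose that each event $\mathcal E_x$ is determined by a subset of a family of independent variables, and that each variable belongs to at most $K$ of these subsets. Then
$$\Pr\Big[\bigcap_x\mathcal E_x\Big]\le\prod_x\Pr[\mathcal E_x]^{1/K}.$$
Let $\mathcal E_x$ be the event that the weak sample $x$ satisfies (1). Each worker holds at most $K$ samples, so Lemma 4 gives
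$$\Pr[(1)\text{ holds}]\le\Big(1-\frac\delta2e^{-(1-\delta)\Lambda}\Big)^{\delta M/K}.$$
This implies (3). ∎

## Appendix E: Proof of Theorem 2

**Properties of $I$.** The function $R_t$ is nonincreasing and vanishes for $u\ge t/t_0$. It is $(1/D)$-Lipschitz, because the numerator in its definition is $\lambda$-Lipschitz in $u$. Consequently,
$$I(t)\ge DR_t(0)^2/2.\tag{8}$$
For $\alpha\ge1$, rescaling $\lambda$ gives $R_t(u)\le R_{\alpha t}(\alpha u)\le\alpha R_t(u)$. Thus
$$\alpha I(t)\le I(\alpha t)\le\alpha^2I(t).\tag{9}$$
Taking $\lambda=1/t$ for a lower bound, and using Jensen's inequality for an upper bound, gives
$$\frac{ct^2}{D+\Lambda t}\le I(t)\le\frac{t^2\,\mathbb E[V^2]}{2D},\tag{10}$$
where $c=\int_0^\infty-\ln\mathbb Ee^{-(V-v)_+}\,dv>0$.

It follows that $I$ increases continuously from $0$ to $\infty$, so $t^\circ$ exists and is unique. Also $t^\circ\to\infty$ and $t^\circ=O(\Lambda+\sqrt D)$. Multiplying $\Lambda$ by $\alpha\ge1$ decreases $I$ by a factor of at most $\alpha$. By (9),
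$$t^\circ(\Lambda)\le t^\circ(\alpha\Lambda)\le\alpha\,t^\circ(\Lambda).\tag{11}$$

Suppose that $D/\Lambda^2\to\infty$ and $t\asymp\sqrt D$. Take $\lambda=\sigma/t$, where $\sigma\to0$ and $\sigma\sqrt D/\Lambda\to\infty$. Then $\lambda D+\Lambda\sim\lambda D$, and
$$-\ln\mathbb Ee^{-\lambda(tV-u)_+}\ge(1-\sigma/t_0)\,\lambda\,\mathbb E(tV-u)_+ .$$
The upper bound in (10) is then asymptotically attained. Hence
$$t^\circ\sim\sqrt{2D/\mathbb E[V^2]}\qquad\text{if }D/\Lambda^2\to\infty.\tag{12}$$

**Reduction to Theorem 1.** Let $\Lambda=\ln(N/p)$ and $t=\alpha t^\circ$, with $\alpha\in[1/2,2]$ fixed. By (8) and (9), $R_t(0)\le\sqrt{8/D}\to0$. Positions beyond $K=\lceil tM/(t_0N)\rceil$ contribute nothing by time $t$, so we may use this $K$ and take $Y_n=z_n(K)$. Note that $K/M=O(t/N)=o(1/\ln N)$.

Put $u_k=kN/M$. From (4) and $D\le L$,
$$\frac LD(tV_n-u_k-2)_+\le B_n(k)\le\frac LD(tV_n-u_k)_+ .$$
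Substituting $\theta=\lambda D/L$ gives $R_t(u_k+2)\le r_n(k)\le R_t(u_k)$. Since $N/M\le1$, comparing sums with integrals gives, for large $N$,
$$I(t)-3R_t(0)\le S/M\le I(t).$$
Moreover, $H_\eta=0$ eventually for each fixed $\eta$.

**Part (a).** If $\alpha>1$, then $S/M\ge\alpha-o(1)$. Theorem 1(a), with $\delta$ small, gives a linear code without feedback with $\Pr[\tau>t]\le p$.

Now let $\alpha<1$, so that $S/M\le\alpha$. By passing to subsequences, it suffices to treat two cases.

If $D\le\Lambda^3$, then $M/K\ge N^{1-o(1)}$. For small fixed $\delta$, Theorem 1(b) gives
$$\Pr[\tau>t]\ge1-\exp(-pN^{\delta-o(1)})>p$$
for every code.

If $D>\Lambda^3$, sum (1) over the samples. Success requires
$$ML\le\sum_{n,k}B_n(k)\le\frac{ML}{ND}\sum_n\frac{(tV_n)^2}2 .$$
By (12) and the law of large numbers, the probability of this event tends to zero.

Letting $\alpha\to1$ proves (a).

**Part (b).** Take $p=1/2$ and $\alpha<1$. In both cases above, $\Pr[\tau>t]\to1$ uniformly over codes. Together with (11), this gives $\tau^*_{\rm avg}\ge(1-o(1))\,t^\circ(\ln N)$.

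For the upper bound, fix $\sigma\in(0,1)$. Use the linear code of part (a) with $p=N^{-\sigma}$ and $\alpha=1+\sigma$. By (11), its deadline satisfies $t\le(1+\sigma)^2t^\circ(\ln N)$.

This code succeeds at some realization, and its encoders do not depend on the realization. It therefore succeeds once every worker has delivered the largest prefix possible at time $t$. So $\tau\le t\max_nT_n/t_0$ always. By the Cauchy–Schwarz inequality,
$$\mathbb E[\tau]\le t+\frac t{t_0}\Big(N^{-\sigma}\,\mathbb E\max_nT_n^2\Big)^{1/2}=(1+o(1))\,t .$$
The last step uses $\mathbb E\max_nT_n^2\le(N\,\mathbb ET^{2j})^{1/j}$ with a fixed integer $j>1/\sigma$. Let $\sigma\to0$. ∎

## Appendix F: Proof of Corollary 2

Part (a) follows from (12). For part (b), put $\Lambda=\ln N$ and $\xi=\Lambda^2/D\to\infty$. Let $t=\alpha\Lambda/\ln\xi$ for a fixed $\alpha>0$, and let $w=\sqrt{D/(t\Lambda)}$. Then $\ln(1/w)\sim\frac12\ln\xi$, and
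$$\Lambda R_t(tv)=\sup_{\lambda>0}\frac{\varphi(v,\lambda)}{\lambda w^2+1},\qquad\varphi(v,\lambda)=-\ln\mathbb Ee^{-\lambda(V-v)_+}.$$
For all $s>0$ we have $e^{-\mu/s}\le\Pr[V\le s]\le e^{\mu t_0-\mu/s}$.

Restricting the expectation to $V\le v$ gives $\varphi\le\mu/v$. Restricting it to $V\le v+w$ gives $\varphi\le\mu/w+\lambda w$. Hence
$$\Lambda R_t(tv)\le\min\Big\{\frac\mu v,\ \frac{\max\{\mu,1\}}w\Big\}.$$
The integral of this bound over $[0,1/t_0]$ is at most $\mu\ln(1/w)+O(1)$.

For a lower bound, fix $\sigma\in(0,1)$ and take $\lambda=\mu/(\sigma v^2)$. Splitting at $V=(1+\sigma)v$ gives
$$e^{-\varphi}\le(e^{\mu t_0}+1)\,e^{-\mu/((1+\sigma)v)}.$$
If $v\ge w\sqrt\mu/\sigma$, then $\lambda w^2\le\sigma$, and so
$$\Lambda R_t(tv)\ge\frac{\mu}{(1+\sigma)^2v}-O(1).$$
The integral of $\Lambda R_t(tv)$ over $[0,1/t_0]$ is therefore at least $(1+\sigma)^{-2}\mu\ln(1/w)-O(1)$.

Since $\sigma$ is arbitrary, $I(t)\sim(t/\Lambda)\,\mu\ln(1/w)\to\alpha\mu/2$. By the monotonicity of $I$, $t^\circ\sim2\Lambda/(\mu\ln\xi)$. Theorem 2(b) completes the proof. ∎

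## Appendix G: Proof of Theorem 3

For necessity, fix $x$. Order the workers by the first symbol that may depend on $\mathbf g_x$, placing workers with no such symbol last. Assign the entries of $\mathbf c$ in increasing order.

For every $y$, the first $m_y(x)$ workers are those whose symbol $y$ may depend on $\mathbf g_x$. The first $s_y$ workers are those that fail to deliver symbol $y$. The left side of (1) thus equals $\sum_y(m_y(x)-s_y)_+$, and Lemma 1 applies.

For sufficiency, create $s_y$ checks for each index $y$. Create one variable for each symbol $(n,y)$, adjacent to that symbol and to the checks of index $y$. Let $\mathcal V_x$ contain the variables of those symbols $(n,y)$ that may depend on $\mathbf g_x$ and satisfy $m_y(x)>s_y$. Then $|\mathcal V_x|$ exceeds the number of adjacent checks by $\sum_y(m_y(x)-s_y)_+\ge L$.

Under any permutation of $\mathbf c$, exactly $s_y$ symbols of index $y$ are missing. Match their variables to the checks of index $y$, and match every other variable to its own symbol. Lemma 2 gives the code. ∎

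## References

[1] Q. Wang, Y. Cui, C. Li, J. Zou, and H. Xiong, "Optimization-based block coordinate gradient coding for mitigating partial stragglers in distributed learning," arXiv:2206.02450, 2022.

[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *Proc. ICML*, 2017.

[3] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," in *Proc. ICML*, 2018.

[4] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," arXiv:2103.01589, 2021.

[5] H. Cao, Q. Yan, X. Tang, and G. Han, "Adaptive gradient coding," arXiv:2006.04845, 2020.

[6] S. Kadhe, O. O. Koyluoglu, and K. Ramchandran, "Communication-efficient gradient coding for straggler mitigation in distributed learning," in *Proc. IEEE ISIT*, 2020.

[7] S. Wang, J. Liu, and N. Shroff, "Fundamental limits of approximate gradient coding," arXiv:1901.08166, 2019.

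[8] M. Mohammadi Amiri and D. Gündüz, "Computation scheduling for distributed machine learning with straggling workers," arXiv:1810.09992, 2018.

[9] E. Ozfatura, S. Ulukus, and D. Gündüz, "Straggler-aware distributed learning: Communication–computation latency trade-off," *Entropy*, vol. 22, 2020.

[10] A. Ramamoorthy, R. Meng, and V. S. Girimaji, "Leveraging partial stragglers within gradient coding," arXiv:2405.19509, 2024.

[11] X. Su and J. Li, "Pipelined gradient coding," arXiv:2607.20739, 2026.

[12] S. Munim and A. Ramamoorthy, "Communication-efficient approximate gradient coding," arXiv:2603.22514, 2026.

[13] A. Ramamoorthy and M. Langberg, "Communicating the sum of sources over a network," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[14] M. Blaum, J. L. Hafner, and S. Hetzler, "Partial-MDS codes and their application to RAID type of architectures," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

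[15] D. Wu and R. Negi, "Effective capacity: A wireless link model for support of quality of service," *IEEE Trans. Wireless Commun.*, vol. 2, 2003.

[16] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, vol. 71B, 1967.

[17] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[18] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," in *Proc. CRYPTO*, 1988.
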